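\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bL}{\bar L}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hg}{\widehat\nabla\Phi}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Step}{Step}
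\DeclareMathOperator{\spn}{span}

\title{An Optimal Single-Loop Method for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for bilevel optimization update each variable once per iteration. For nonconvex--strongly-convex problems with inner condition number $\kappa$, Zhou et al.\ proved an $\gO(\kappa^5/K)$ rate for single-loop approximate implicit differentiation (AID), and $\gO(\kappa^4/K)$ has since been reached by a projected variant. We show that single-loop AID with momentum in its two inner updates converges at the rate $\gO(\kappa^{7/2}/K)$, and that no algorithm improves on it by more than a constant factor. More precisely, for small $\epsilon$, the number of oracle calls needed to make the squared hypergradient norm at most $\epsilon$ is
$\Theta\big(\kappa^{5/2}(L+\rho M/\mu)\Delta/\epsilon\big)$.
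Here $M,L,\rho$ are the usual Lipschitz constants, $\mu$ is the strong convexity constant, and $\Delta$ is the initial gap. The lower bound applies to randomized algorithms that use gradients and Hessian-vector products, and the upper bound needs only gradients. The best previous upper and lower bounds were each off by logarithmic factors, and they matched only for a restricted range of $\rho/\mu$.
\end{abstract}

\section{Introduction}
Hyperparameter tuning, meta-learning and data reweighting all ask for a decision whose quality depends on the solution of a second optimization problem. Their common model is the bilevel problem
\begin{equation}\label{eq:bo}
\min_{x\in\R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^{d_y}}g(x,y).
\end{equation}
We study the smooth case in which $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex. The goal is a point with $\norm{\nabla\Phi(x)}^2\le\epsilon$.

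Approximate implicit differentiation (AID) estimates $\nabla\Phi$ from approximate solutions of the inner problem and of a linear system. Multi-loop versions run many solver steps for each outer update \citep{ghadimi2018,ji2021}. The \textbf{single-loop} version runs one. \citet{ji2022} proved the rate $\gO(\kappa^6/K)$ for it, and \citet{zhou2026} improved this to $\gO(\kappa^5/K)$. More recently, \citet{ying2026} reached $\gO(\kappa^4/K)$ with a single-loop method that projects the linear-system variable.

Multi-loop methods have stayed ahead. With accelerated inner solvers they need $\widetilde\gO(\kappa^{7/2}\epsilon^{-1})$ oracle calls \citep{chen2026}. \citet{zhang2026} showed that this is optimal for gradient oracles up to logarithmic factors. They left open the exact logarithmic factors, as well as the case in which the inner Hessian varies rapidly relative to $\kappa$. This leads to our question: \emph{what is the exact oracle complexity of problem \eqref{eq:bo}, and can a single-loop method attain it?}

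We answer both parts for noiseless oracles.
\begin{itemize}
\item Single-loop AID with momentum converges at the rate $\gO(\kappa^{7/2}/K)$ under the assumptions of \citet{zhou2026}, with no logarithmic factor and no projection (Theorem~\ref{thm:upper}). The same proof improves the rate of their algorithm, which has no momentum, to $\gO(\kappa^4/K)$.
\item Every randomized algorithm needs $\Omega(\kappa^{7/2}\epsilon^{-1})$ oracle calls, even with Hessian-vector products (Theorem~\ref{thm:lower}). This bound also has no logarithmic loss.
\item For small $\epsilon$, the two bounds match up to a numerical constant in all problem parameters, for every Hessian Lipschitz constant $\rho\ge0$ (Corollary~\ref{cor:exact}).
\end{itemize}

\section{Related Work}
\begin{table}[t]
\centering
\caption{Oracle calls needed for $\norm{\nabla\Phi}^2\le\epsilon$ when $L,M,\rho,\Delta$ are positive constants. Warm-up costs independent of $\epsilon$ are omitted.}
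\label{tab:rates}
\begin{tabular}{llc}
\toprule
Reference & Type & Complexity\\
\midrule
\citet{ji2022} & single-loop AID & $\gO(\kappa^6\epsilon^{-1})$\\
\citet{zhou2026} & single-loop AID & $\gO(\kappa^5\epsilon^{-1})$\\
\citet{ying2026} & single-loop, projected & $\gO(\kappa^4\epsilon^{-1})$\\
\citet{chen2026,zhang2026} & multi-loop & $\widetilde\gO(\kappa^{7/2}\epsilon^{-1})$\\
Theorem~\ref{thm:upper} & single-loop AID, momentum & $\gO(\kappa^{7/2}\epsilon^{-1})$\\
\midrule
\citet{chen2026} & lower bound & $\Omega(\kappa^{5/2}\epsilon^{-1})$\\
\citet{zhang2026} & lower bound & $\Omega(\kappa^{7/2}\epsilon^{-1}/\mathrm{polylog}\,\kappa)$\\
Theorem~\ref{thm:lower} & lower bound & $\Omega(\kappa^{7/2}\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Multi-loop bilevel optimization.}
Table~\ref{tab:rates} lists the closest results. Nonasymptotic guarantees for AID go back to \citet{ghadimi2018}, and warm starts lead to the order $\kappa^4$ \citep{ji2021,arbel2022}. \citet{chen2025} reach this order, up to logarithms, with gradients alone. Accelerating the inner loop saves a further factor $\sqrt\kappa$ \citep{chen2026}.

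\textbf{Single-loop bilevel optimization.}
Joint updates of the three variables were analyzed by \citet{ji2022} and \citet{dagreou2022}. Finite differences were used in place of Hessian-vector products by \citet{yang2023}. From \citet{zhou2026} we take the idea of running the error recursion on norms and squaring only at the end. Function-value potentials for the two inner variables, and the residual identity \eqref{eq:vshift} below, appear in the unaccelerated analysis of \citet{ying2026}. The momentum step and its potential function are classical \citep{nesterov2004}.

\textbf{Lower bounds.}
We use the zero-chain method, random rotations and the soft projection of \citet{carmon2020}. Our quadratic chain with amplified endpoints follows \citet{chen2026}. \citet{pan2026} place a hard function in the inner objective through a bounded coupling to a scalar variable, and obtain tight bounds for noisy gradients.

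The closest construction is that of \citet{zhang2026}. It already contains a recursive hierarchy of gated monotone chains, penalties on negative coordinates, and an exactly solvable inner problem. It also delays information by reading each coordinate at the two ends of a quadratic chain. That hierarchy has doubly logarithmic depth and loses a polylogarithmic factor. Our new ingredient is a binary recursion whose losses are summable over arbitrarily many levels (Lemma~\ref{lem:chain}). Our treatment of random queries is similar in spirit to the block Krylov reduction of \citet{chewi2023}.

\section{Algorithms}
Let $L$ and $\mu$ be the smoothness and strong convexity constants of Section~\ref{sec:assum}, and let $\kappa=L/\mu$. Implicit differentiation gives
\[
\nabla\Phi(x)=\nabla_xf(x,y^*(x))-\nabla^2_{xy}g(x,y^*(x))\,v^*(x),
\]
where $v^*(x)$ minimizes the quadratic
\[
\phi_x(v)=\tfrac12v^\top H(x)v-\ip{\nabla_yf(x,y^*(x)),v},\qquad H(x)=\nabla_y^2g(x,y^*(x)).
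\]

\subsection{AID-based Algorithm with Momentum}
We track each of $y^*(x_k)$ and $v^*(x_k)$ by a pair of vectors. For a pair $(\bar w,\hat w)$ and a vector field $G$, define
\[
\Step\big((\bar w,\hat w);G\big)=\Big(u-\tfrac1LG(u),\ (1-\theta)\hat w+\theta u-\tfrac\theta\mu G(u)\Big),
\qquad u=\frac{\bar w+\theta\hat w}{1+\theta}.
\]
Algorithm~\ref{alg:aid} applies this map once to each pair per iteration. It has two modes.
\begin{itemize}
\item \emph{Accelerated mode:} $\theta=\kappa^{-1/2}$. Then $\Step$ is one step of Nesterov's method.
\item \emph{Plain mode:} $\theta=\kappa^{-1}$, and the two entries of each pair start equal. They then stay equal, and $\Step$ is a gradient step of size $1/L$. The iterates are those of Algorithm~1 of \citet{zhou2026}.
\end{itemize}
The scalar $E_k$ is a computable bound on the tracking error. With exact products it affects only the choice of the output.

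\begin{algorithm}[t]
\caption{Single-loop AID with momentum}\label{alg:aid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta,\beta,E_0>0$, a point $x_0$, and pairs $Y_{-1},V_{-1}$.
\FOR{$k=0,1,\dots,K-1$}
\STATE $Y_k=(\bar y_k,\hat y_k)=\Step\big(Y_{k-1};\ \nabla_yg(x_k,\cdot)\big)$
\STATE $V_k=(\bar v_k,\hat v_k)=\Step\big(V_{k-1};\ v\mapsto\nabla^2_yg(x_k,\hat y_k)v-\nabla_yf(x_k,\hat y_k)\big)$
\STATE $\hg(x_k)=\nabla_xf(x_k,\hat y_k)-\nabla^2_{xy}g(x_k,\hat y_k)\hat v_k$
\STATE $x_{k+1}=x_k-\beta\hg(x_k)$ \ and \ $E_{k+1}=(1-\frac\theta8)E_k+\frac\theta{48}\|\hg(x_k)\|$
\ENDFOR
\STATE \textbf{Output:} the iterate $\hat x=x_k$, $k<K$, that minimizes $\|\hg(x_k)\|+2E_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Gradient-only Variant}
The products $\nabla_y^2g(x_k,\hat y_k)v$ and $\nabla^2_{xy}g(x_k,\hat y_k)v$ in lines 4 and 5 may be replaced by the $y$- and $x$-blocks of
\begin{equation}\label{eq:fd}
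\frac{\nabla g(x_k,\hat y_k+\tau_kv)-\nabla g(x_k,\hat y_k)}{\tau_k},\qquad \tau_k=\frac{\mu E_k}{54\,\kappa\bL M},
\end{equation}
with $M$ and $\bL$ defined below. All our upper bounds hold for both versions.

\section{Definitions and Assumptions}\label{sec:assum}
\begin{definition}
A point $x$ is $\epsilon$-stationary if $\norm{\nabla\Phi(x)}^2\le\epsilon$.
\end{definition}
Write $z=(x,y)$. Our assumptions are those of \citet{ji2022} and \citet{zhou2026}.
\begin{assumption}\label{as:1}
For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
The function $f$ is $M$-Lipschitz in $z$.
\end{assumption}
\begin{assumption}
Both $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $z$.
\end{assumption}
\begin{assumption}\label{as:4}
Both $\nabla^2_{xy}g$ and $\nabla_y^2g$ are $\rho$-Lipschitz in $z$.
\end{assumption}
We are given $\Delta>0$ and $D\ge0$ with $\Phi(x_0)-\inf\Phi\le\Delta$ and $\norm{y_{\rm init}-y^*(x_0)}\le D$, where $(x_0,y_{\rm init})$ is the starting point. We set
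\[
\bL=L+\frac{\rho M}{\mu},\qquad \chi=\frac{\bL}{L}.
\]
\begin{definition}
An \emph{oracle call} takes a point $z$ and a direction $z'$ and returns $f(z)$, $g(z)$, $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)z'$. A \emph{randomized algorithm} chooses its queries and its output as measurable functions of the earlier answers and a random seed.
\end{definition}
One iteration of Algorithm~\ref{alg:aid} takes three calls, with directions of the form $(0,v)$. With \eqref{eq:fd} it takes four calls and uses only the gradients.

\paragraph{Condition-number convention.}
In orders that display only $\kappa$, $K$ and $\epsilon$, we regard $L,M,\rho,\Delta,D$ as positive constants, so that $\bL=\Theta(\kappa)$. In all other statements the hidden constants are numerical. The letter $C$ denotes a numerical constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

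\section{Main Results}
\subsection{Challenges in the Analysis and Our Approach}
\citet{zhou2026} compare $\hat v_k$ with the solution of the linear system at the inexact point $\hat y_k$. That target moves whenever $\hat y_k$ does, and bounding its motion costs a factor $\kappa$. We compare $\hat v_k$ with $v^*(x_k)$, so the inner error enters only as a gradient error.

Momentum raises a second difficulty. An accelerated step need not reduce the distance to the minimizer. It reduces a potential that contains function values, and this potential changes with $x$. Converting between potential and distance costs a factor $\sqrt\kappa$, which a multi-loop method absorbs by running $\sqrt\kappa\log\kappa$ inner steps. We never make this conversion inside the loop. Instead we show that the \emph{square root} of the potential obeys the same Lipschitz bound in $x$ as the minimizer, up to a constant.

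For the lower bound, $\Phi$ must have curvature of order $\kappa^2\bL$ all along a long zero-chain. When $\bL\gg L$, the chain is too curved to be placed in $f$. It can be placed in $g$, but the coupling we use is compatible with Assumption~\ref{as:4} only for a function of height $\gO(r^2)$ that varies on length scale $r$. A standard chain with $T$ links has scale $1$ and height $T$. We therefore build a chain that is a sum of pieces of height $2^m$ and scale $2^{4m/5}$, and give each fine piece its own inner variable.

\subsection{Convergence Analysis of AID}
\textbf{Proof Sketch:} We 1) measure each pair by an energy that one step contracts (Lemma~\ref{lem:step}), 2) bound the change in the energies when $x$ moves (Lemma~\ref{lem:drift}), and 3) combine them into one quantity that controls the hypergradient error (Lemma~\ref{lem:joint}). Assumptions~\ref{as:1}--\ref{as:4} hold throughout this subsection. The proofs are in Appendix~\ref{app:upper}.

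Let $\iota=1$ in accelerated mode and $\iota=0$ in plain mode. For a $C^2$ function $\phi$ with $\mu I\preceq\nabla^2\phi\preceq LI$ and minimizer $w^*$, define
\[
\cE_\phi(\bar w,\hat w)=\Big(\frac{2\iota}\mu\big(\phi(\bar w)-\phi(w^*)\big)+\norm{\hat w-w^*}^2\Big)^{1/2}.
\]
\begin{lemma}\label{lem:step}
In either mode, the point $u$ in $\Step$ satisfies $\norm{u-w^*}\le\cE_\phi(\bar w,\hat w)$. Let $\xi=G(u)-\nabla\phi(u)$. If $\xi=0$, or if $\phi$ is quadratic, then
\[
\cE_\phi\big(\Step((\bar w,\hat w);G)\big)\le\Big(1-\frac\theta2\Big)\cE_\phi(\bar w,\hat w)+\frac{\sqrt2\,\theta}{\mu}\norm\xi .
\]
\end{lemma}

Write $A(x,Y)=\cE_{g(x,\cdot)}(Y)$ and $B(x,V)=\cE_{\phi_x}(V)$.
\begin{lemma}\label{lem:drift}
The gradient $\nabla\Phi$ is $4\kappa^2\bL$-Lipschitz and has norm at most $2\kappa M$. For all $x,x',Y$, and all $V$ with $B(x,V)\le2M/\mu$,
\[
A(x',Y)\le A(x,Y)+\sqrt2\,\kappa\norm{x'-x},\qquad
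B(x',V)\le B(x,V)+\frac{5\kappa\bL}\mu\norm{x'-x}.
\]
\end{lemma}

Define the joint error $e(x,Y,V)=L\,B(x,V)+20\kappa\bL\,A(x,Y)$. Its values before and after the inner updates of iteration $k$ are $e_k=e(x_k,Y_{k-1},V_{k-1})$ and $e_k^+=e(x_k,Y_k,V_k)$.
\begin{lemma}\label{lem:joint}
If $e_k\le E_k\le2\kappa M$, then
\[
e_k^+\le\Big(1-\frac\theta8\Big)E_k,\qquad
\|\hg(x_k)-\nabla\Phi(x_k)\|\le2E_k,\qquad
e_{k+1}\le e_k^++34\kappa^2\bL\norm{x_{k+1}-x_k}.
\]
\end{lemma}

As in \citet{zhou2026}, the method starts with a warm-up at $x_0$.
\begin{lemma}[Initialization]\label{lem:init}
If $A(x_0,Y_{-1})\le M/(40\bL)$ and $V_{-1}=(0,0)$, then $e_0\le2\kappa M$. For any $E_0\in(0,2\kappa M]$, pairs with $e_0\le E_0$ can be computed from $y_{\rm init}$ with
\[
N_0=\gO\Big(\frac1\theta\log\Big(2+\frac{\kappa\bL D}M+\frac{\kappa M}{E_0}\Big)\Big)
\]
oracle calls.
\end{lemma}

\begin{theorem}\label{thm:upper}
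Suppose Assumptions~\ref{as:1}--\ref{as:4} hold. Run Algorithm~\ref{alg:aid} in either mode, with exact products or with \eqref{eq:fd}. Let $e_0\le E_0\le2\kappa M$ and $\beta=\theta/(2000\kappa^2\bL)$. Then, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\norm{\nabla\Phi(x_k)}^2\le\frac{5400\,\kappa^2\bL\Delta+64E_0^2}{\theta K},
\end{equation}
and $\norm{\nabla\Phi(\hat x)}^2$ is at most nine times the right-hand side. The rate is therefore $\gO(\kappa^{7/2}/K)$ in accelerated mode and $\gO(\kappa^4/K)$ in plain mode. With $E_0^2=\kappa^2\min\{4M^2,\bL\Delta\}$, accelerated mode returns an $\epsilon$-stationary point after
\[
\gO\big(1+\kappa^{5/2}\bL\Delta/\epsilon\big)+N_0
\]
oracle calls, where $N_0$ does not depend on $\epsilon$.
\end{theorem}

\begin{remark}
In plain mode it suffices to start from $v=0$ and an inner error at most $M/(40\bL)=\Theta(\mu)$. This is the form of initialization used by \citet{zhou2026}. Theorem~\ref{thm:upper} thus raises their outer step size from $\Theta(\kappa^{-5})$ to $\Theta(\kappa^{-4})$ without changing the algorithm. Momentum raises it to $\Theta(\kappa^{-7/2})$ at the cost of storing two more vectors.
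\end{remark}

\subsection{Lower Bound Analysis}
\textbf{Proof Sketch:} We 1) build a multiscale zero-chain with no early stationary points (Lemmas~\ref{lem:chain} and~\ref{lem:confine}), 2) realize it exactly as a hyperobjective (Lemma~\ref{lem:realize}), and 3) show that each link takes order $\sqrt\kappa$ calls to discover (Lemma~\ref{lem:info}). The proofs are in Appendix~\ref{app:lower}.

\paragraph{The chain.}
For $a<b$, fix a $C^\infty$ function $S_{a,b}$ that equals $0$ on $(-\infty,a]$, equals $1$ on $[b,\infty)$, and has positive derivative on $(a,b)$. Put
\[
S=S_{1,2},\qquad W=S_{1/2,9},\qquad \Pi=S_{-3,3},\qquad
c_0=\min\Big\{\tfrac12,\ \min_{[1,8]}W',\ \min_{[-2,2]}\Pi'\Big\}>0 .
\]
Let $\nu(t)=\max\{-t-1,0\}$, applied to vectors coordinatewise. Define
\[
R_m=2^{4m/5},\qquad T_m=3\cdot2^m-2,\qquad D_0=2,\qquad D_m=2D_{m-1}+4\cdot2^{29m/30},
\]
and $Z_m(q)=\norm{\nu(q)}_3^3/R_m^3$ for $q\in\R^{T_m}$. Since $\sum_m2^{-m/30}<\infty$, there is a numerical $C_*$ with $D_m\le C_*2^m$.

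We define $H_m:\R^{T_m}\times\R^{T_m}\to\R$ recursively, starting from
\[
H_0(p,q)=1-\Pi(p)+W(Z_0(q)).
\]
For $m\ge1$ we have $T_m=2T_{m-1}+2$. Let $a=T_{m-1}+1$ and $b=T_m$, and split $p=(p',p_a,p'',p_b)$ and $q=(q',q_a,q'',q_b)$. Set
\begin{align}
H_m(p,q)&=\big(1-S(\tfrac{q_a}{R_m})\big)\big(H_{m-1}(p',q')+D_{m-1}\big)+S(\tfrac{q_a}{R_m})H_{m-1}(p'',q'')+\ell_m(p,q),\label{eq:H}\\
\ell_m(p,q)&=R_m\Big[3-S(\tfrac{q_{a-1}}{R_{m-1}})\Pi(\tfrac{p_a}{R_m})-S(\tfrac{q_{b-1}}{R_{m-1}})\Pi(\tfrac{p_b}{R_m})-W(\tfrac{q_a}{R_m})\Big]+2^{m/6}R_mW(Z_m(q)).\notag
\end{align}
Finishing the first copy of $H_{m-1}$ pushes coordinate $a$, which switches to the second copy. Finishing the second copy pushes coordinate $b$. We call $2^{m/6}R_mW(Z_m)$ the \emph{barrier}. It rules out stationary points with very negative coordinates.

For a function $h$ with Lipschitz Hessian, let $|h|_r=\max_{0\le i\le3}r^i\|\nabla^ih\|_\infty$. Here the norms are operator norms, and $\|\nabla^3h\|_\infty$ means the Lipschitz constant of $\nabla^2h$.

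\begin{lemma}[Multiscale chain]\label{lem:chain}
The following hold for every $m\ge0$.
\begin{enumerate}
\item[(i)] $0\le H_m\le D_m$, and $H_m$ is nonincreasing in every coordinate.
\item[(ii)] $H_m=\sum_{j=0}^mh_{j,m}$ for functions with $|h_{j,m}|_{R_j}\le C2^j$.
\item[(iii)] $\partial_{q_i}h_{j,m}=0$ if $|q_i|<\frac12$, and $\partial_{p_i}h_{j,m}=0$ if $i\ge2$ and $|q_{i-1}|<\frac12$.
\item[(iv)] Let $\bar H_m(t)=H_m(t,t)$. If $\norm{\nu(t)}_3\le R_{m+1}$ and $\|\nabla\bar H_m(t)\|<c_0$, then $t_{T_m}>2R_m$.
\end{enumerate}
\end{lemma}

Fix a depth $n\ge1$, write $T=T_n$, and let $d>T$. For $R>0$ and $t\in\R^d$, let $\sigma(t)=t/\sqrt{1+\norm t^2/R^2}$, and let $\pi(t)\in\R^T$ consist of the first $T$ coordinates of $\sigma(t)$. Define
\[
P(t)=\Big(\sqrt{R_n^2+\norm{\nu(\pi(t))}^2}-R_n\Big)+\frac{c_0}6\Big(\sqrt{R^2+\norm t^2}-R\Big),
\qquad F(t)=\bar H_n(\pi(t))+P(t).
\]
\begin{lemma}\label{lem:confine}
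There is $R\ge R_n$, depending only on $n$, such that $\norm{\nabla F(t)}\ge c_0/24$ whenever $|\pi_T(t)|<\frac12$. Moreover, $F(0)-\inf F\le D_n$.
\end{lemma}

\paragraph{The bilevel instance.}
Fix this $R$. Let $\kappa\ge120$ and $N=\lfloor\sqrt{\kappa/120}\rfloor$. For $\delta>0$ and $\eta\in(0,1]$, put
\[
\lambda=\eta\bL\delta^2,\qquad r_m=\delta R_m,\qquad a_m=\tfrac M6\,2^{-m/10}.
\]
Call a level $m\in\{0,\dots,n\}$ \emph{fine} if $2^{3m/5}\le\chi/2$, and \emph{coarse} otherwise.

The outer variable is $x\in\R^d$. The inner variable is $y=(p,w_1,\dots,w_N,q,s)$, where $p,w_j,q\in\R^d$ and $s$ has one scalar entry $s_m$ for each fine level. With the abbreviations $w_0=p/\sqrt N$ and $w_{N+1}=q/\sqrt N$, define
\[
Q=\frac{\norm p^2}{N^2}+\sum_{j=0}^N\norm{w_{j+1}-w_j}^2,\qquad
F_m=\lambda\big[h_{m,n}(\pi(p/\delta),\pi(q/\delta))-h_{m,n}(0,0)\big],\qquad u_m=\frac{F_m}{a_m}.
\]
Fix a compactly supported $C^\infty$ function $\psi$ with $\psi(t)=t$ on $[-1,1]$. The instance is
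\begin{equation}\label{eq:instance}
\begin{aligned}
f(x,y)&=\sum_{m\text{ fine}}a_ms_m+\sum_{m\text{ coarse}}F_m+\lambda P(q/\delta),\\
g(x,y)&=\frac L{20}\big(Q-2\ip{x,p}\big)+\mu\sum_{m\text{ fine}}\big[s_m^2-2r_m\psi(s_m/r_m)\,u_m+u_m^2\big].
\end{aligned}
\end{equation}

\begin{lemma}[Exact realization]\label{lem:realize}
There is a numerical $\eta\in(0,1]$ with the following property. If
\begin{equation}\label{eq:conds}
\bL\delta\sqrt\chi\le M,\qquad \bL\delta\,2^{n/5}\le M,\qquad \chi\le R_n,
\end{equation}
then \eqref{eq:instance} satisfies Assumptions~\ref{as:1}--\ref{as:4}, $y^*(0)=0$, and $\Phi(x)=\lambda\big[F(N^2x/\delta)-F(0)\big]$.
\end{lemma}

Call the $N+3$ vectors $x,p,w_1,\dots,w_N,q$ the \emph{layers}. Give them the offsets $o(x)=o(p)=1$, $o(w_j)=j+1$ and $o(q)=N+2$. For a layer $l$ and an integer $k\ge0$, let
\[
I_l(k)=\{i\in\{1,\dots,T\}:\ (i-1)(N+2)+o(l)\le k\}.
\]
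For a subspace $\Xi\subset\R^d$, let $\cV_k(\Xi)$ be the linear space of all $z$ whose layer $l$ lies in $\Xi+\spn\{\be_i:i\in I_l(k)\}$ for every $l$. Here $\be_i$ are the coordinate vectors, and $s$ is unrestricted. Call $\Xi$ \emph{diffuse} if $\norm{\xi_{\le T}}\le\norm{\xi_{>T}}/(4R)$ for all $\xi\in\Xi$, where the subscripts select coordinates.

\begin{lemma}\label{lem:info}
In the setting of Lemma~\ref{lem:realize}, let $\Xi$ be diffuse and let $z=(x,y)$ and $z'$ lie in $\cV_k(\Xi)$. Then $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)z'$ lie in $\cV_{k+1}(\Xi)$. If $k\le(T-1)(N+2)$, then $\norm{\nabla\Phi(x)}\ge c_0\lambda N^2/(24\delta)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There are numerical constants $c,c'>0$ such that the following holds. Let $L,\mu,M,\Delta>0$ and $\rho\ge0$, with $\kappa\ge120$, and let
\begin{equation}\label{eq:range}
0<\epsilon\le c\,\frac{\kappa^2}{\chi}\min\Big\{L\Delta,\ \frac{M^6}{(L\Delta)^2}\Big\}.
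\end{equation}
Consider any randomized algorithm that makes at most
\[
c'\,\kappa^{5/2}\Big(L+\frac{\rho M}\mu\Big)\frac\Delta\epsilon
\]
oracle calls. There is a finite-dimensional instance satisfying Assumptions~\ref{as:1}--\ref{as:4}, with $\Phi(0)-\inf\Phi\le\Delta$ and $y^*(0)=0$, on which its output has $\norm{\nabla\Phi(\hat x)}^2\ge4\epsilon$ with probability at least $0.9$.
\end{theorem}

Since $N_0$ does not depend on $\epsilon$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact complexity.
\begin{corollary}\label{cor:exact}
Let $\kappa\ge120$ and $\rho\ge0$. For all sufficiently small $\epsilon$, the optimal worst-case number of oracle calls needed to find an $\epsilon$-stationary point with probability at least $1/2$ is
\[
\Theta\Big(\kappa^{5/2}\Big(L+\frac{\rho M}{\mu}\Big)\frac\Delta\epsilon\Big),
\]
with numerical implied constants. The order is the same for deterministic and randomized algorithms, with or without Hessian-vector products, and Algorithm~\ref{alg:aid} attains it.
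\end{corollary}

\begin{remark}
Under the condition-number convention, $N_0=\gO(\sqrt\kappa\log\kappa)$ and the right-hand side of \eqref{eq:range} is $\Theta(\kappa)$. The complexity is then $\Theta(\kappa^{7/2}\epsilon^{-1})$ for all $\epsilon$ below a constant that does not depend on $\kappa$.
\end{remark}

\begin{remark}
In our notation, the noiseless part of Theorem~3.1 of \citet{zhang2026} is the lower bound $\Omega(\kappa^{5/2}\bL\Delta\epsilon^{-1}/\mathrm{polylog}(1+\chi))$, for gradient oracles with $M=L$ and $2\le\chi\le1+\kappa^2$. Theorem~\ref{thm:lower} removes the logarithms and the restriction on $\chi$, and allows Hessian-vector products. Their theorem is broader in other respects. It treats noise and all $\kappa\ge2$, and its accuracy range does not shrink for large $\Delta$, in a class where $f$ need only be Lipschitz in $y$. For $\Delta=\gO(L)$, the range \eqref{eq:range} contains theirs up to a constant.
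\end{remark}

\section{Conclusion}
One momentum step for each inner variable improves the rate of single-loop AID to $\gO(\kappa^{7/2}/K)$. The matching lower bound shows that inner loops, randomization and Hessian-vector products can save at most a constant factor in the worst case. These results are theoretical and concern noiseless oracles in high dimension. We have not determined whether the rate $\gO(\kappa^4/K)$ is tight for AID without momentum.

\appendix
\section{Proofs for the single-loop AID-based algorithm}\label{app:upper}
We use two standard facts. The map $y^*$ is $\kappa$-Lipschitz, because its Jacobian is $-H(x)^{-1}(\nabla^2_{xy}g)^\top$. Also $\norm{v^*(x)}\le M/\mu$.

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Normalize so that $w^*=0$ and $\phi(0)=0$, and let $(\bar w^+,\hat w^+)$ be the new pair.

In plain mode $u=\hat w$. An exact gradient step of size $1/L$ contracts $\norm{\hat w}$ by $1-\mu/L=1-\theta$, and the error adds at most $\norm\xi/L=\theta\norm\xi/\mu$. This proves the lemma in plain mode.

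In accelerated mode, strong convexity gives $\norm{\bar w}^2\le2\phi(\bar w)/\mu$. So $\bar w$, $\hat w$ and their convex combination $u$ all have norm at most $\cE_\phi(\bar w,\hat w)$.

Suppose first that $\xi=0$, and write $G=\nabla\phi(u)$. Smoothness gives $\phi(\bar w^+)\le\phi(u)-\norm G^2/(2L)$. By the definition of $u$,
\[
\theta\big((1-\theta)\hat w+\theta u\big)=\theta u+(1-\theta)(u-\bar w).
\]
Expand $\norm{\hat w^+}^2$, and use this identity, the convexity of $\norm\cdot^2$, and $\theta^2/\mu=1/L$. We get
\[
\frac\mu2\norm{\hat w^+}^2\le(1-\theta)\frac\mu2\norm{\hat w}^2+\theta\frac\mu2\norm u^2-\theta\ip{G,u}-(1-\theta)\ip{G,u-\bar w}+\frac{\norm G^2}{2L}.
\]
Now $\ip{G,u}\ge\phi(u)+\frac\mu2\norm u^2$ and $\ip{G,u-\bar w}\ge\phi(u)-\phi(\bar w)$. Adding the bound on $\phi(\bar w^+)$ gives
\[
\phi(\bar w^+)+\frac\mu2\norm{\hat w^+}^2\le(1-\theta)\Big(\phi(\bar w)+\frac\mu2\norm{\hat w}^2\Big).
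\]
The case $\xi=0$ follows from $\sqrt{1-\theta}\le1-\theta/2$.

If $\phi$ is quadratic with Hessian $H$, then $\cE_\phi(\bar w,\hat w)=(\bar w^\top H\bar w/\mu+\norm{\hat w}^2)^{1/2}$ is a norm. The error moves the new pair by $-(\xi/L,\theta\xi/\mu)$. The squared norm of this shift is at most $\norm\xi^2/(\mu L)+\theta^2\norm\xi^2/\mu^2=2\theta^2\norm\xi^2/\mu^2$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Let $r=\norm{x'-x}$. The points $z=(x,y^*(x))$ and $z'=(x',y^*(x'))$ are at distance at most $2\kappa r$. Write $H=H(x)$, $H'=H(x')$ and $b=v^*(x')-v^*(x)$. Then
\begin{equation}\label{eq:vshift}
H'b=\nabla_yf(z')-\nabla_yf(z)-(H'-H)v^*(x).
\end{equation}
Hence $\norm{H'b}\le2\kappa\bL r$. Since $H'\succeq\mu I$,
\begin{equation}\label{eq:b}
\norm b^2\le\frac{b^\top H'b}\mu\le\frac{\norm{H'b}^2}{\mu^2}\le\Big(\frac{2\kappa\bL r}\mu\Big)^2 .
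\end{equation}
The hypergradient formula now gives $\norm{\nabla\Phi(x')-\nabla\Phi(x)}\le2\kappa\bL r+L\norm b\le4\kappa^2\bL r$. It also gives $\norm{\nabla\Phi}\le M+\kappa M\le2\kappa M$.

Next let $Y=(\bar y,\hat y)$ and $\gamma(x)=g(x,\bar y)-g(x,y^*(x))$. Then
\[
\norm{\nabla\gamma(x)}=\norm{\nabla_xg(x,\bar y)-\nabla_xg(x,y^*(x))}\le L\norm{\bar y-y^*(x)}\le L\sqrt{2\gamma(x)/\mu}.
\]
So $\sqrt{2\gamma/\mu+t}$ is $\kappa$-Lipschitz for each $t>0$, and by a limit also for $t=0$. The function $\norm{\hat y-y^*(x)}$ is $\kappa$-Lipschitz too. Hence $A(\cdot,Y)$ is $\sqrt2\kappa$-Lipschitz.

Finally, $B(x,V)$ is the value at $V-(v^*(x),v^*(x))$ of the seminorm $(\iota\,\bar w^\top H\bar w/\mu+\norm{\hat w}^2)^{1/2}$. We have $H'\preceq(1+2\kappa\rho r/\mu)H$. Replacing $H$ by $H'$ therefore increases this value by at most
\[
\frac{\kappa\rho r}\mu B(x,V)\le\frac{2\kappa\bL r}\mu .
\]
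By \eqref{eq:b}, then replacing $v^*(x)$ by $v^*(x')$ adds at most $2\sqrt2\kappa\bL r/\mu$. Since $2+2\sqrt2<5$, the bound on $B$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:joint}}
\begin{proof}
Let $A,B$ be the two energies at $x_k$ before the inner updates, and $A^+,B^+$ the energies after them. Put $\zeta=E_k/(12\kappa)$. If $\norm v\le3M/\mu$, each block of \eqref{eq:fd} differs from the exact product by at most
\[
\frac{\rho\tau_k\norm v^2}2\le\frac{9\tau_k\bL M}{2\mu}=\zeta .
\]

Lemma~\ref{lem:step} gives $\norm{\hat y_k-y^*(x_k)}\le A^+\le(1-\theta/2)A$. Since $B\le e_k/L\le2M/\mu$, the point $u$ used in line 4 has norm at most $3M/\mu$. The vector used in that step therefore differs from $\nabla\phi_{x_k}(u)$ by at most
\[
(3\rho M/\mu+L)A+\zeta\le3\bL A+\zeta.
\]
Applying Lemma~\ref{lem:step} to the quadratic $\phi_{x_k}$ gives
\[
LB^+\le\Big(1-\frac\theta2\Big)LB+\sqrt2\,\theta\kappa(3\bL A+\zeta)\le\Big(1-\frac\theta2\Big)LB+5\theta\kappa\bL A+\frac\theta8E_k .
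\]
Adding $20\kappa\bL A^+\le(20-10\theta)\kappa\bL A$ yields $e_k^+\le(1-\theta/4)e_k+\theta E_k/8\le(1-\theta/8)E_k$.

In particular $B^+\le2M/\mu$ and $\norm{\hat v_k}\le3M/\mu$. Thus
\[
\|\hg(x_k)-\nabla\Phi(x_k)\|\le\bL\norm{\hat y_k-y^*(x_k)}+L\norm{\hat v_k-v^*(x_k)}+\zeta\le e_k^++\zeta\le2E_k .
\]
The last claim follows from Lemma~\ref{lem:drift}, since $B^+\le2M/\mu$ and $5+20\sqrt2<34$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}
\begin{proof}
We have $v^*(x_0)^\top H(x_0)v^*(x_0)\le M^2/\mu$, so $B(x_0,(0,0))\le\sqrt2M/\mu$. The stated conditions therefore give $e_0\le(\sqrt2+\frac12)\kappa M\le2\kappa M$.

The pair $(y_{\rm init},y_{\rm init})$ has energy at most $\sqrt{1+\kappa}\,D$. Repeat line 3 at $x_0$. By Lemma~\ref{lem:step}, $\gO(\theta^{-1}\log(2+\kappa\bL D/M))$ steps bring the energy below $M/(40\bL)$.

Now set $V=(0,0)$ and $E=2\kappa M$. Repeat lines 3 and 4 at $x_0$, multiplying $E$ by $1-\theta/8$ each time, until $E\le E_0$. By Lemma~\ref{lem:joint}, the joint error stays at most $E$. This phase takes $\gO(\theta^{-1}\log(2+\kappa M/E_0))$ steps.
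\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Write $G_k=\norm{\nabla\Phi(x_k)}$. We first show by induction that $e_k\le E_k\le2\kappa M$. Assume this for $k$. Since $34\kappa^2\bL\beta\le\theta/48$, Lemma~\ref{lem:joint} gives $e_{k+1}\le E_{k+1}$. It also gives $\|\hg(x_k)\|\le G_k+2E_k$, so
\begin{equation}\label{eq:Erec}
E_{k+1}\le\Big(1-\frac\theta{12}\Big)E_k+\frac\theta{12}\cdot\frac{G_k}4 .
\end{equation}
As $G_k\le2\kappa M$, we get $E_{k+1}\le2\kappa M$. This completes the induction.

The right-hand side of \eqref{eq:Erec} is a convex combination, so $E_{k+1}^2\le(1-\frac\theta{12})E_k^2+\frac\theta{12}\cdot\frac{G_k^2}{16}$. Summing over $k<K$ gives
\begin{equation}\label{eq:Esum}
4\sum_{k<K}E_k^2\le\frac{48E_0^2}\theta+\frac14\sum_{k<K}G_k^2 .
\end{equation}
Since $\beta\le1/(4\kappa^2\bL)$, the smoothness of $\Phi$ gives
\begin{align*}
\Phi(x_{k+1})&\le\Phi(x_k)-\beta\langle\nabla\Phi(x_k),\hg(x_k)\rangle+\frac\beta2\|\hg(x_k)\|^2\\
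&=\Phi(x_k)-\frac\beta2G_k^2+\frac\beta2\|\hg(x_k)-\nabla\Phi(x_k)\|^2 .
\end{align*}
Hence $\sum_{k<K}G_k^2\le2\Delta/\beta+4\sum_{k<K}E_k^2$. Together with \eqref{eq:Esum}, this gives
\[
\sum_{k<K}G_k^2\le\frac43\cdot\frac{4000\kappa^2\bL\Delta+48E_0^2}\theta\le\Lambda,\qquad
\Lambda:=\frac{5400\kappa^2\bL\Delta+64E_0^2}{\theta},
\]
which is \eqref{eq:rate}.

By \eqref{eq:Esum} we also have $4\sum_{k<K}E_k^2\le\Lambda$. The output rule and the triangle inequality in $\R^K$ give
\[
\norm{\nabla\Phi(\hat x)}\le\min_{k<K}\big(\|\hg(x_k)\|+2E_k\big)\le\min_{k<K}(G_k+4E_k)\le3\sqrt{\Lambda/K}.
\]
The complexity bound follows by taking $K=\lceil9\Lambda/\epsilon\rceil$ and using Lemma~\ref{lem:init}.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}
The function $\nu^3$ is $C^2$ with a Lipschitz second derivative. Third derivatives below are understood almost everywhere. The usual product and chain rule estimates remain valid for such functions, by mollification.

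\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
\textbf{(i)} The claim is clear for $m=0$. For $m\ge1$, each summand of $\ell_m$ is nonincreasing in every coordinate, and $0\le\ell_m\le4\cdot2^{29m/30}$. By induction, $H_m-\ell_m$ lies in $[0,2D_{m-1}]$ and is nonincreasing in $p',q',p'',q''$. Its derivative in $q_a$ is
\[
R_m^{-1}S'(q_a/R_m)\big[H_{m-1}(p'',q'')-H_{m-1}(p',q')-D_{m-1}\big]\le0 .
\]

\textbf{(ii)} Write $S_a=S(q_a/R_m)$. Put $h_{0,0}=H_0$. For $m\ge1$ put $h_{m,m}=(1-S_a)D_{m-1}+\ell_m$ and
\begin{equation}\label{eq:hjm}
h_{j,m}(p,q)=(1-S_a)\,h_{j,m-1}(p',q')+S_a\,h_{j,m-1}(p'',q''),\qquad j<m.
\end{equation}
By \eqref{eq:H} and induction, these functions sum to $H_m$.

We first bound $h_{m,m}$. Let $\tau_i=\nu(q_i)/R_m$. The derivatives of $W(Z_m)$ vanish unless $Z_m=\sum_i\tau_i^3\le9$. On that set, the second and third derivatives of $Z_m$ are diagonal and
\[
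R_m\norm{\nabla Z_m}=3\norm\tau_4^2\le3\cdot9^{2/3},\qquad R_m^2\norm{\nabla^2Z_m}\le6\cdot9^{1/3},\qquad R_m^3\norm{\nabla^3Z_m}\le6 .
\]
So $|W(Z_m)|_{R_m}\le C$, independently of the dimension. Every other term of $h_{m,m}$ is a fixed smooth function of at most two coordinates divided by $R_m$, multiplied by $R_m$ or $D_{m-1}$. These fixed functions and their derivatives are bounded. Hence $|h_{m,m}|_{R_m}\le C2^m$.

Now differentiate \eqref{eq:hjm} up to three times. The terms in which no derivative falls on $S_a$ form a convex combination of derivatives of $h_{j,m-1}$. Every other term contains a factor $\nabla^iS_a$ with $i\ge1$, and $R_j^i\|\nabla^iS_a\|\le CR_j/R_m$. Therefore
\[
|h_{j,m}|_{R_j}\le\big(1+C2^{-4(m-j)/5}\big)\,|h_{j,m-1}|_{R_j}.
\]
The product of these factors over all $m>j$ is bounded by a numerical constant. This proves (ii).

\textbf{(iii)} The coordinate $q_i$ enters only through $\nu(q_i)$, $S(q_i/r)$ and $W(q_i/r)$, with various $r\ge1$. All of these vanish for $|q_i|<\frac12$.

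For $p_i$, use induction on $m$. If $i\in\{a,b\}$, then $p_i$ occurs only with the factor $S(q_{i-1}/R_{m-1})$. If $i=a+1$, it occurs only with the factor $S_a$. Both factors vanish when $|q_{i-1}|<\frac12$. For any other $i\ge2$, the indices $i-1$ and $i$ belong to the same copy of $H_{m-1}$, and the induction hypothesis applies.

\textbf{(iv)} By the proof of (i), $\nabla\bar H_m(t)$ is a sum of vectors with nonpositive entries, one for each occurrence of a variable in \eqref{eq:H}, with the two gate terms taken together. There is no cancellation among them. So any partial sum of these contributions has norm less than $c_0$.

We have $Z_m(t)\le(R_{m+1}/R_m)^3<8$. Suppose that $Z_m(t)\ge1$, and let $\tau=\nu(t)/R_m$. H\"older's inequality gives $\norm\tau_4^2\ge T_m^{-1/6}\norm\tau_3^2\ge(3\cdot2^m)^{-1/6}$. The gradient of the barrier then has norm
\[
2^{m/6}\,W'(Z_m(t))\cdot3\norm\tau_4^2\ge c_0,
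\]
a contradiction. Hence
\begin{equation}\label{eq:neg}
\norm{\nu(t)}_3<R_m,\qquad\text{and so}\qquad t_i>-1-R_m\ge-2R_m\ \text{ for all }i.
\end{equation}

We now use induction on $m$. If $m=0$, then $t>-2$ and $\Pi'(t)<c_0$, which forces $t>2$. Let $m\ge1$. By \eqref{eq:neg}, both $t'$ and $t''$ satisfy the first hypothesis of (iv) at level $m-1$. There are three cases.
\begin{itemize}
\item Suppose $t_a<R_m$. The first copy has weight one, so $\|\nabla\bar H_{m-1}(t')\|<c_0$. By induction $t_{a-1}>2R_{m-1}$. Then $|\partial_a\bar H_m(t)|\ge\Pi'(t_a/R_m)\ge c_0$ by \eqref{eq:neg}, a contradiction.
\item Suppose $R_m\le t_a\le2R_m$. Then $|\partial_a\bar H_m(t)|\ge W'(t_a/R_m)\ge c_0$, a contradiction.
\item So $t_a>2R_m$, and the second copy has weight one. By induction $t_{b-1}>2R_{m-1}$. Hence $\Pi'(t_b/R_m)\le|\partial_b\bar H_m(t)|<c_0$. By \eqref{eq:neg}, this forces $t_b>2R_m$.\qedhere
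\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:confine}}
\begin{proof}
The gap bound holds because $F\ge0$ and $F(0)=\bar H_n(0)\le D_n$.

For $u\in\R^T$, let $h(u)=\bar H_n(u)+(R_n^2+\norm{\nu(u)}^2)^{1/2}$. Both summands are nonincreasing in every coordinate. We claim that $\norm{\nabla h(u)}\ge c_0$ if $|u_T|<\frac12$. When $\norm{\nu(u)}_3\le R_n$, this follows from Lemma~\ref{lem:chain}(iv). Otherwise $\norm{\nu(u)}\ge R_n$, and the gradient of the second summand has norm at least $1/\sqrt2\ge c_0$.

The partial derivatives $\partial_ih$ are bounded and nonpositive, and $\partial_ih(u)=0$ for $u_i>9R_n$. So there is a number $C_n$, depending only on $n$, with $\ip{\nabla h(u),u}\ge-C_n$ for all $u$. Take $R=\max\{R_n,24C_n/c_0\}$.

Let $|\pi_T(t)|<\frac12$. Write $\sigma=\sigma(t)$ and $\alpha=(1+\norm t^2/R^2)^{-1/2}$, and let $\xi\in\R^d$ be $\nabla h(\pi(t))$ padded with zeros. Then $\norm\sigma^2/R^2=1-\alpha^2$ and
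\begin{equation}\label{eq:J}
\nabla F(t)=J\xi+\frac{c_0}6\cdot\frac\sigma R,\qquad J=\nabla\sigma(t)=\alpha\Big(I-\frac{\sigma\sigma^\top}{R^2}\Big).
\end{equation}
Note that $J\succeq\alpha^3I$ and $J\sigma=\alpha^3\sigma$. If $\norm t\le R$, then $\alpha^3>1/3$, so $\norm{\nabla F(t)}\ge c_0/3-c_0/6$. If $\norm t>R$, then $1-\alpha^2>1/2$, and
\[
\norm{\nabla F(t)}\ge\ip{\nabla F(t),\sigma/R}=\frac{\alpha^3\ip{\xi,\sigma}}R+\frac{c_0}6(1-\alpha^2)\ge-\frac{C_n}R+\frac{c_0}{12}\ge\frac{c_0}{24}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}
\begin{proof}
The constants $C$ in this proof do not depend on $\eta$. The map $\sigma$ satisfies $\|\nabla^i\sigma\|\le CR^{1-i}$ for $i=1,2,3$ in every dimension, and $R\ge R_m$ for $m\le n$. Lemma~\ref{lem:chain}(ii) and the chain rule give
\begin{equation}\label{eq:Fm}
\|\nabla^iF_m\|_\infty\le C\lambda2^mr_m^{-i},\qquad 0\le i\le3 .
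\end{equation}

\textbf{Step 1: the outer function.}
The gradient of $(R_n^2+\norm{\nu(u)}^2)^{1/2}$ is $-\nu(u)/(R_n^2+\norm{\nu(u)}^2)^{1/2}$. It is bounded by $1$ and is $R_n^{-1}$-Lipschitz. Hence $\nabla P$ is bounded by $2$ and is $C/R_n$-Lipschitz.

We have $\sum_{m\ge0}a_m^2\le M^2/4$, and the definition of a coarse level gives $\sum_{m\text{ coarse}}2^{-3m/5}\le C/\chi$. By \eqref{eq:Fm} and \eqref{eq:conds},
\[
\norm{\nabla f}\le\frac M2+C\eta\bL\delta2^{n/5}\le\frac M2+C\eta M,\qquad
\mathrm{Lip}(\nabla f)\le C\eta\bL\Big(\frac1\chi+\frac1{R_n}\Big)\le C\eta L .
\]
For small $\eta$, these are at most $M$ and $L$.

\textbf{Step 2: the quadratic part of $g$.}
Let $\Sigma=\norm p^2+\sum_{j=1}^N\norm{w_j}^2+\norm q^2$. Then $Q\le4\Sigma$. For the reverse bound, write $w_j=\sqrt N\cdot\frac pN+\sum_{i<j}(w_{i+1}-w_i)$. Cauchy--Schwarz gives $\norm{w_j}^2\le(N+j)Q$ for $0\le j\le N+1$. Thus
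\[
\Sigma\le\big(N^2+2N^2+N(2N+1)\big)Q\le6N^2Q .
\]
Let $g_0=\frac L{20}(Q-2\ip{x,p})+\mu\norm s^2$. Since $L/(60N^2)\ge2\mu$, it is $2\mu$-strongly convex in $y$. Its full Hessian has norm at most $\frac{4L}{10}+\frac L{10}=\frac L2$. For fixed $x$, the function $Q-2\ip{x,p}$ is minimized at
\begin{equation}\label{eq:ystar}
p=q=N^2x,\qquad w_1=\dots=w_N=p/\sqrt N .
\end{equation}

\textbf{Step 3: the remainder.}
If there is no fine level, then $g=g_0$ and this step is not needed. Otherwise $\chi\ge2$, which gives $\mu\bL/M\le2\rho$. For a fine level $m$, put
\[
\omega_m=\eta\bL\delta\,2^{3m/10}/M .
\]
By \eqref{eq:Fm}, $\|\nabla^iu_m\|_\infty\le C\omega_mr_m^{1-i}$ for $0\le i\le3$. Since $2^{3m/10}\le\sqrt\chi$, condition \eqref{eq:conds} gives $\omega_m\le\eta$ and $\sum_{m\text{ fine}}\omega_m\le C\eta$. The $i$th derivative of $r_m\psi(\cdot/r_m)$ is bounded by $Cr_m^{1-i}$. The product rule now gives
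\begin{align*}
\|\nabla^2(g-g_0)\|_\infty&\le C\mu\sum_{m\text{ fine}}\omega_m\le C\eta\mu,\\
\|\nabla^3(g-g_0)\|_\infty&\le C\mu\sum_{m\text{ fine}}\frac{\omega_m}{r_m}\le C\eta\frac{\mu\bL}M\sum_{m\ge0}2^{-m/2}\le C\eta\rho .
\end{align*}
Choose $\eta$ so small that these bounds are at most $\mu$ and $\rho$, and that $|u_m|<r_m$ everywhere. With Steps 1 and 2, Assumptions~\ref{as:1}--\ref{as:4} follow.

\textbf{Step 4: the inner solution.}
Consider the point given by \eqref{eq:ystar} and $s_m=u_m$. Since $|u_m|<r_m$, the sum over fine levels in $g$ equals $\mu\sum_m(s_m-u_m)^2$ near this point. So $\nabla_yg$ vanishes there, and the point is $y^*(x)$ by strong convexity. At this point $a_ms_m=F_m$, and hence
\[
\Phi(x)=\sum_{m=0}^nF_m+\lambda P(N^2x/\delta)=\lambda\big[F(N^2x/\delta)-F(0)\big].
\]
Finally $y^*(0)=0$, because each $u_m$ vanishes at $p=q=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
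\begin{proof}
Let $I\subset\{1,\dots,T\}$, and let $t\in\xi+\spn\{\be_i:i\in I\}$ with $\xi\in\Xi$. For $i\le T$ outside $I$,
\[
|t_i|=|\xi_i|\le\frac{\norm{\xi_{>T}}}{4R}=\frac{\norm{t_{>T}}}{4R}\le\frac{\norm t}{4R}.
\]
The vector $\sigma(t)$ is a multiple of $t$ with norm less than $R$. Therefore
\begin{equation}\label{eq:hidden}
|\pi_i(t)|\le\tfrac14\qquad\text{for all }i\le T,\ i\notin I.
\end{equation}

Let $z\in\cV_k(\Xi)$. Layer $l$ of $\nabla g_0(z)$ is a linear combination of layers $l'$ of $z$ with $|o(l')-o(l)|\le1$. For these layers $I_{l'}(k)\subset I_l(k+1)$. So $\nabla g_0(z)\in\cV_{k+1}(\Xi)$.

All other terms of $f$ and $g$ depend on the layers only through the functions $F_m$ and $P(q/\delta)$. Apply \eqref{eq:hidden} to $q/\delta$, and use Lemma~\ref{lem:chain}(iii), the vanishing of $\nu$ near $0$, and the form of $J$ in \eqref{eq:J}. The $q$-gradients of these functions lie in $\spn\{q\}+\spn\{\be_i:i\in I_q(k)\}$. Their $p$-gradients lie in the span of $p$ and those $\be_i$, $i\le T$, with $i=1$ or $i-1\in I_q(k)$. Every such $i$ belongs to $I_p(k+1)$.

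Thus $\nabla f$ and $\nabla g$ map the linear space $\cV_k(\Xi)$ into the linear space $\cV_{k+1}(\Xi)$. Differentiating $\nabla g$ along $z'\in\cV_k(\Xi)$ shows that $\nabla^2g(z)z'\in\cV_{k+1}(\Xi)$.

If $k\le(T-1)(N+2)$, then $T\notin I_x(k)$. By \eqref{eq:hidden}, $|\pi_T(N^2x/\delta)|\le\frac14$. Lemmas~\ref{lem:confine} and~\ref{lem:realize} give the gradient bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textbf{Step 1: parameters.}
Fix $\eta$ as in Lemma~\ref{lem:realize}. Set
\[
\delta=\frac{48\sqrt\epsilon}{c_0\eta\bL N^2},
\]
and let $n$ be the largest integer with $C_*\lambda2^n\le\Delta$. Since $N^2\asymp\kappa$,
\[
\bL\delta\asymp\frac{\sqrt\epsilon}\kappa,\qquad 2^n\asymp\frac{\kappa^2\bL\Delta}\epsilon,
\]
with constants that do not depend on $c$. The minimum in \eqref{eq:range} is at most $M^2$, because $M^2$ is a weighted geometric mean of its two entries. Hence \eqref{eq:range} gives
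\[
(\bL\delta)^2\chi\le Cc\,M^2,\qquad
(\bL\delta)^52^n\le C\,\frac{\epsilon\chi}{\kappa^2}\cdot\frac{\sqrt\epsilon\,L\Delta}\kappa\le Cc^{3/2}M^5,\qquad
2^n\ge\frac{\chi^2}{Cc}.
\]
For small $c$, we therefore have $n\ge1$, and \eqref{eq:conds} holds. So \eqref{eq:instance} satisfies the assumptions, and its initial gap is at most $\lambda D_n\le\Delta$. The gradient bound in Lemma~\ref{lem:info} equals $2\sqrt\epsilon$. Moreover,
\[
K:=(T-1)(N+2)\ge2^nN\ge c'\kappa^{5/2}\bL\Delta/\epsilon
\]
for a numerical $c'>0$. It suffices to treat algorithms that make exactly $K$ calls.

\textbf{Step 2: rotations and dimension.}
For each layer $l$, let $U_l$ be an independent Haar-distributed $d\times d$ orthogonal matrix. Let $U$ act by $U_l$ on layer $l$ and by the identity on $s$. The rotated instance $(f(U^\top z),g(U^\top z))$ satisfies the same assumptions and gap bound, and still has $y^*(0)=0$. Its hyperobjective is $\Phi(U_x^\top x)$.

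Regard the output as query number $K+1$. Each query consists of a point and a direction, so it contains $2(N+3)$ layer vectors. Assign an independent standard Gaussian vector in $\R^d$ to each layer vector of each query. Let $\Xi_k$ be the span of those assigned to the first $k$ queries, with $\Xi_0=\{0\}$.

The number of these Gaussian vectors does not depend on $d$, and neither do $T$ and $R$. Form the matrix with these vectors as columns. The law of its first $T$ rows does not depend on $d$. By the law of large numbers, the least singular value of its remaining rows tends to infinity in probability as $d\to\infty$. So we can fix $d>T+2(N+3)(K+1)$ such that $\Xi_{K+1}$ is diffuse with probability at least $0.9$. On that event every $\Xi_k$ is diffuse.

\textbf{Step 3: revealing the rotations gradually.}
Fix the seed of the algorithm. We generate the $U_l$ during the run. At any time, each $U_l$ has been specified as an isometry on a subspace, which we call its domain. Just before query $k$, the domain of $U_l$ will be
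\[
\Xi_{k-1}+\spn\{\be_i:i\in I_l(k-1)\}.
\]
For $k=1$ this is $\{0\}$. We process query $k$ as follows.
\begin{enumerate}
\item[(a)] Take its layer vectors one at a time. Let $b$ be such a vector in layer $l$, let $\mathcal D$ be the current domain of $U_l$, and draw the Gaussian vector $\xi$ assigned to $b$. If $b\notin U_l\mathcal D$, extend $U_l$ by mapping the normalized projection of $\xi$ onto $\mathcal D^\perp$ to the normalized projection of $b$ onto $(U_l\mathcal D)^\perp$. After this, the images under $U^\top$ of the queried point and direction are determined, and they lie in $\cV_{k-1}(\Xi_k)$.
\item[(b)] Extend each $U_l$ uniformly at random to an isometry on $\Xi_k+\spn\{\be_i:i\in I_l(k)\}$.
\item[(c)] If $\Xi_k$ is not diffuse, stop. Otherwise, by Lemma~\ref{lem:info}, the unrotated gradients and Hessian-vector product lie in $\cV_k(\Xi_k)$. The map $U$ is already specified on this space. So the oracle answer, including the function values, is determined. Return it to the algorithm.
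\end{enumerate}
When the process stops or ends, complete the $U_l$ independently and uniformly to orthogonal matrices.

We check that the resulting matrices are independent and Haar distributed. At each time, consider the product of the uniform laws on the orthogonal completions of the current isometries. Initially this is the product Haar law. Under it, the preimage of a given unit vector in $(U_l\mathcal D)^\perp$ is uniform on the unit sphere of $\mathcal D^\perp$. The normalized projection of the fresh Gaussian vector in (a) has exactly this distribution. Step (b) samples from the corresponding marginal by definition. Thus, given the past, averaging the new law of completions over any one draw returns the old law. By the tower property, the final $U$ has the law of Step 2.

\textbf{Step 4: conclusion.}
With probability at least $0.9$, the space $\Xi_{K+1}$ is diffuse. The process then never stops early, and all answers are the true answers of the rotated instance. By (a) for query $K+1$, the vector $U_x^\top\hat x$ is the $x$-layer of a point of $\cV_K(\Xi_{K+1})$. Lemma~\ref{lem:info} shows that the hypergradient at $\hat x$ has norm at least $2\sqrt\epsilon$.

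This holds for every seed, and the law of $U$ does not depend on the seed. By Fubini's theorem, there is a fixed $U$ for which the same event has probability at least $0.9$ over the seed.
\end{proof}

\end{document}
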